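# Trading Volume in Risk Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trade dynamics of Frongillo and Reid, groups of agents meet repeatedly and exchange securities so as to minimize their total risk. We ask how many securities change hands along the way. With $N$ agents and one risky security, we show that the total volume is at most $2^N-2$ times that of a single meeting of the whole market. This holds for all risk measures, networks and orders of meetings, and the constant is optimal for every $N\ge3$. We then compare networks by the largest volume that a unit shock to one agent can set off. This ranges from exactly $\binom N2$, for paths and cycles, to exactly $2^{N-1}-1$, for stars and complete graphs. The larger value is approached in a standard prediction market with random arrivals, when small traders arrive much more often than large ones. With two risky securities no bound holds: a market maker and two traders with smooth risk measures can trade an infinite amount while their surplus vanishes geometrically.

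## 1 Introduction

When risk is shared through a network, a security may pass through many hands before it reaches the agent who keeps it. Every pass has to be settled, so the amount of trading is a natural measure of the cost of decentralization. In currency markets the effect is known as hot potato trading (Lyons 1997). In this paper, we determine how large it can be in the model of Frongillo and Reid (2014).

Agents in that model hold securities and evaluate them with convex *risk measures*. At each step a group meets and reallocates its holdings so as to minimize its total risk. Any connected system of groups has the same equilibrium, up to cash, as one meeting of all the agents. Typically it takes infinitely many trades to get there.

Several questions about these trades seem not to have been asked. Is their total size finite? If so, can it be bounded in terms of the net amount that has to move, without knowing the agents' preferences? Which networks generate the most trading, and which the least? Does the number of securities matter?

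Earlier work on the model bounds the surplus remaining after $t$ steps, under smoothness assumptions (Frongillo and Reid 2015; Dudík et al. 2017). The results closest to ours concern averaging systems. Chazelle (2011; 2019) bounds the total movement in such a system, for any order of interactions, in terms of a lower bound on the averaging weights. Hendrickx and Tsitsiklis (2013) obtain finite total movement under a balance condition on the weights, and Güntürk and Thao (2019) obtain it for products of projections, in terms of angles between subspaces. A meeting of traders in one security does average their prices. However, the weights are ratios of risk tolerances, which may be arbitrarily small and may degenerate as trade proceeds. These results therefore give no bound that is uniform in the preferences, and for general risk measures they do not give finiteness.

We make three contributions. First, for one risky security, we bound the volume by a potential with one term for each coalition, and show that the resulting constant is exact. Second, we find the smallest and largest worst-case response to a shock over all connected networks, and characterize the networks with the smallest. Third, we show that prediction markets attain the worst case, and that with a second risky security their volume can be infinite.

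## 2 Setting

Let $\Omega$ be a finite set of outcomes. There are $N\ge2$ agents, who hold cash and $d\ge1$ risky securities with payoffs $\psi:\Omega\to\mathbb R^d$. No nonzero portfolio of these securities has a constant payoff, so $\Pi=\mathrm{conv}\,\psi(\Omega)$ has nonempty interior. A market on a binary event has $d=1$.

### Risk Measures

By cash invariance, the risk of agent $i$ with cash $c$ and portfolio $x$ has the form $f_i(x)-c$. The remaining assumptions of Frongillo and Reid (2014) amount to the following:

- $f_i$ is differentiable and strictly convex, with $f_i(0)=0$;
- the prices $-\nabla f_i(x)$, for $x\in\mathbb R^d$, form a dense subset of $\Pi$.

We call any such function a *risk measure*. Cash has no effect on which securities are traded, so we omit it from now on.

Agents are *scaled* if $f_i(x)=b_if(x/b_i)$ for a common risk measure $f$ and *tolerances* $b_i>0$. Taking $f$ to be the entropic risk gives both the logarithmic market scoring rule (LMSR) and traders with exponential utility (Abernethy et al. 2014).

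### Meetings and Volume

An *allocation* is a list $x=(x_1,\dots,x_N)$ of portfolios, and we write $x(S)=\sum_{i\in S}x_i$. A *meeting* of $S\subseteq[N]$ replaces the portfolios in $S$ by those which minimize $\sum_{i\in S}f_i(x_i)$ with $x(S)$ fixed. The outcome is the unique reallocation at which the members' prices agree. For scaled agents it is linear (Frongillo and Reid 2014, Theorems 2 and 6):

$$x_i'=\frac{b_i}{b(S)}\,x(S),\qquad i\in S. \tag{1}$$

An allocation is *efficient* if all prices agree. We write $x^*$ for the efficient allocation with the same total as the initial allocation $x^0$. The *surplus* of $x$ is its total risk minus that of $x^*$.

A *schedule* is any sequence of groups. An *edge dynamic* on a connected graph is the random schedule which draws edges independently from a distribution with full support.

**Definition 1.** The *volume* of a step from $x$ to $x'$ is $\frac12\sum_i\|x_i'-x_i\|_1$, and the volume of a sequence of steps is the sum of their volumes. The *necessary volume* is $V^*=\frac12\sum_i\|x_i^0-x_i^*\|_1$.

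We also allow *shocks*, which are outside changes to one agent's holding, such as customer orders. The size of a shock is the absolute value of the change. Shocks are not counted as volume.

## 3 Volume Bounds via Coalitions

Until Theorem 5 we take $d=1$. Each $f_i'$ is then an increasing homeomorphism from $\mathbb R$ onto the open interval $J=-\mathrm{int}\,\Pi$. We call $f_i'(x_i)$ the *level* of agent $i$, and the inverse function $D_i:J\to\mathbb R$ her *demand*. The demand of a coalition is $D_T=\sum_{i\in T}D_i$, which is the demand of the infimal convolution of its members' risks.

One can picture agent $i$ as a vessel which holds $D_i(\theta)$ when filled to level $\theta$. A meeting connects some vessels and lets their levels equalize, as in the water transport problem of Häggström and Hirscher (2019). Our bound also covers exchanges which stop early.

**Definition 2.** A step from $x$ to $x'$ is a *trade at level $\theta$* if it preserves the total and each $x_i'$ lies between $x_i$ and $D_i(\theta)$, endpoints included. Its *upper set* is $T=\{i:x_i>D_i(\theta)\}$.

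Every meeting is a trade at the level on which its members agree. The upper set includes agents above that level who take no part. Since securities only leave $T$, the volume of the trade is $x(T)-x'(T)$. If this is positive, then $T$ is neither empty nor all of $[N]$.

We will charge each trade to its upper set. A coalition can later win back what it has sold, so its holding is not a suitable account. We use an upper bound on all of its future holdings.

**Definition 3.** The amount above level $\theta$, and the *ceiling* of a coalition $T$, are

$$W_\theta(x)=\sum_{i=1}^N\big(x_i-D_i(\theta)\big)^+,\qquad L_T(x)=\inf_{\theta\in J}\ \big[\,W_\theta(x)+D_T(\theta)\,\big].$$

For scaled agents, $L_T$ is the weighted Lorenz curve evaluated at $b(T)$, and its monotonicity under averaging is classical (Marshall, Olkin, and Arnold 2011, Ch. 14). The monotonicity of $W_\theta$ is likewise familiar for order-preserving maps which conserve mass (Crandall and Tartar 1980). Sums over the highest-ranked agents appear in Hendrickx and Tsitsiklis (2013). Keeping one account for each coalition is what removes the dependence on preferences.

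**Lemma 1.** *For every $T\subseteq[N]$:*

1. *$L_T(x)\ge x(T)$. Equality holds if, for some $\theta$, we have $x_i\ge D_i(\theta)$ on $T$ and $x_i\le D_i(\theta)$ off $T$.*
2. *No trade increases any $W_\eta$, and hence no trade increases $L_T$.*
3. *A trade with upper set $T$ lowers $L_T$ by exactly its volume.*

*Proof.* For every $\theta$ we have $W_\theta(x)\ge x(T)-D_T(\theta)$, with equality under the stated condition. This gives part 1.

For part 2, consider a trade at level $\theta$, and first let $\eta\ge\theta$. An agent whose holding rises ends with at most $D_i(\theta)\le D_i(\eta)$, so she contributes nothing to $W_\eta$. The other terms cannot increase. For $\eta\le\theta$, write

$$W_\eta(x)=\sum_i\big(D_i(\eta)-x_i\big)^++x([N])-D_{[N]}(\eta).$$

An agent whose holding falls ends with at least $D_i(\eta)$, so the same argument applies to this sum.

For part 3, the equality condition of part 1 holds at the level of the trade, both before and after it. Thus $L_T(x)-L_T(x')=x(T)-x'(T)$. ∎

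Let $m$ be the number of distinct functions $D_T$ with $\emptyset\ne T\ne[N]$. Always $m\le2^N-2$.

**Theorem 1.** *Start from an efficient allocation, and apply any sequence of trades and shocks. If the shocks have total size $s$, then the trades have total volume at most*

$$\tfrac m2\,s\ \le\ (2^{N-1}-1)\,s.$$

*Proof.* Let $\mathcal T$ contain one coalition for each of the $m$ functions, and define

$$\Psi(x)=\sum_{T\in\mathcal T}\Big(L_T(x)-\tfrac12x([N])\Big).$$

The ceiling $L_T$ depends on $T$ only through $D_T$, and taking complements permutes the $m$ functions. Hence

$$\Psi(x)=\tfrac12\sum_{T\in\mathcal T}\big(L_T(x)+L_{T^c}(x)-x([N])\big).$$

By part 1 of Lemma 1, $\Psi$ is nonnegative and vanishes at efficient allocations. By parts 2 and 3, each trade lowers $\Psi$ by at least its volume.

Raising one holding by $\delta>0$ raises every $W_\theta$, and so every $L_T$, by an amount in $[0,\delta]$. Each term of $\Psi$ therefore changes by at most $\delta/2$ in absolute value, and the same is true when a holding is lowered. The shocks thus add at most $ms/2$ to $\Psi$, and the trades cannot remove more than this. ∎

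**Corollary 1.** *From any initial allocation, every schedule has volume at most $mV^*\le(2^N-2)V^*$. If the groups which meet infinitely often form a connected hypergraph on $[N]$, the allocations converge to $x^*$.*

*Proof.* The allocation $x^0$ is obtained from $x^*$ by shocks of total size $2V^*$, which gives the bound. Finite volume implies convergence. By continuity, levels agree in the limit within each group which meets infinitely often, and by connectedness they all agree. ∎

The bound improves when agents resemble one another. If there are $q$ risk measures, shared by $n_1,\dots,n_q$ agents, then

$$m\le(n_1+1)\cdots(n_q+1)-2. \tag{2}$$

For identical agents, as in the experiments of Frongillo and Reid (2014), the volume is at most $(N-1)V^*$. In general, however, every coalition's account can be spent in full. We prove this in Appendix A, using the constructions of the next two sections.

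**Theorem 2.** *For every $N\ge3$ and $\varepsilon>0$, there are risk measures, an initial allocation with $V^*=1$, and a finite schedule of volume at least $2^N-2-\varepsilon$.*

## 4 The Role of the Network

We now restrict meetings to the edges of a connected graph $G$ on $[N]$.

**Definition 4.** The *multiplier* $\mu(G)$ is the supremum of the volume per unit of shock, when an efficient allocation receives a single shock and then follows a schedule of edges of $G$. The supremum is over risk measures, allocations, shocks and schedules.

Our lower bounds will need only scaled agents and edge dynamics. For such a market, let $a(v)$ be one plus the expected volume starting from $e_v$, the allocation in which agent $v$ holds one unit and the others hold nothing. The next lemma describes the effect of a new agent who trades rarely. Each of her trades acts on the rest of the network as a fresh shock.

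**Lemma 2.** *Take an edge dynamic with scaled agents of total tolerance $B$. Attach a new agent of tolerance $b$ by one edge to an old agent $u$. Choose the new edge with probability $\varepsilon$, and otherwise take a step of the old dynamic. Then for every old agent $v$, the value $a_\varepsilon(v)$ in the new market satisfies*

$$\liminf_{\varepsilon\to0}a_\varepsilon(v)\ \ge\ a(v)+\frac b{B+b}\,a(u).$$

We allow the old market to be a single agent, whose steps are idle and who has $a(v)=1$.

*Proof.* Start from $e_v$, and let $\tau_1<\tau_2<\cdots$ be the times at which the new edge is chosen. Let $\delta_k$ be the change in the holding of $u$ at time $\tau_k$, and set $\tau_0=0$ and $\delta_0=1$.

By the linearity of (1), the holdings of the old agents at time $t$ are $\sum_{k:\tau_k\le t}\delta_kz_k^t$. Here $z_k$ starts at time $\tau_k$ from $e_u$, or from $e_v$ if $k=0$, and is acted on by the old edges only. Let $V_k$ be the total volume of $z_k$, and $R_k$ the part of it which occurs after $\tau_{k+1}$.

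The signed amount traded on an edge is linear in the holdings. Between $\tau_k$ and $\tau_{k+1}$, bound its absolute value below by the contribution of shock $k$ minus those of all earlier shocks. Summing over time, the volume on the old edges is at least

$$\sum_{k\ge0}|\delta_k|\,(V_k-2R_k).$$

By Theorem 1, $\sum_k|\delta_k|$ and all the $V_k$ are bounded by constants, so we may take expectations term by term.

The pair $(V_k,R_k)$ depends only on the choices after $\tau_k$, and is therefore independent of $\delta_k$. We have $\mathbb EV_0=a(v)-1$ and $\mathbb EV_k=a(u)-1$ for $k\ge1$. Moreover, $R_k$ is the tail of a bounded series after an independent geometric number of terms with parameter $\varepsilon$, and its law is the same for all $k\ge1$. By dominated convergence, $\eta:=\sup_k\mathbb ER_k$ tends to $0$ with $\varepsilon$.

Finally, the holding of the new agent converges almost surely to $b/(B+b)$, by Corollary 1. The volume $\sum_{k\ge1}|\delta_k|$ on the new edge is at least this large. Adding the two volumes gives, once $2\eta\le1$,

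$$a_\varepsilon(v)\ \ge\ a(v)-2\eta+\frac b{B+b}\big(a(u)-2\eta\big).\qquad∎$$

Building a spanning tree one agent at a time now yields a combinatorial lower bound.

**Lemma 3.** *Number the vertices of $G$ so that each $n\ge2$ has a neighbor $\mathrm{par}(n)<n$, and define*

$$c_n=1+\sum_{\mathrm{par}(n)<j<n}c_j,\qquad n=2,\dots,N.$$

*For every $\varepsilon>0$, there is an edge dynamic on $G$ with scaled agents in which a unit shock to agent $1$ generates expected volume at least $c_2+\dots+c_N-\varepsilon$.*

*Proof.* Attach the agents in order, each to her parent. We claim that after $n$ agents we can have

$$a(v)\ge1+\sum_{v<j\le n}c_j\qquad\text{for all }v\le n,$$

up to an arbitrarily small error. For $v=n$ this is trivial. For $v<n$, the claim for $n-1$ gives $a(\mathrm{par}(n))\ge c_n$ up to a small error, and we apply Lemma 2 with $b/(B+b)$ close to $1$.

It remains to give positive probability to the edges outside the tree. The expected volume of the first $t$ steps is continuous in the probabilities, and increases to the total as $t\to\infty$. So small enough probabilities lose arbitrarily little. ∎

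**Theorem 3.** *Every connected graph $G$ on $N$ vertices satisfies*

$$\binom N2\ \le\ \mu(G)\ \le\ 2^{N-1}-1.$$

*The first inequality is an equality if and only if $G$ is a path or a cycle. The second is an equality whenever some vertex is adjacent to all the others.*

*Proof.* The upper bound is Theorem 1. If vertex $1$ is adjacent to all others, take $\mathrm{par}(n)=1$ in Lemma 3. Then $c_n=2^{n-2}$, and these sum to $2^{N-1}-1$.

For the lower bound, take a spanning tree and delete leaves one at a time, numbering them $N,N-1,\dots$. The parent of a vertex is its neighbor at the time of deletion. After deleting $n\ge3$, the remaining tree has at least two leaves, so we can choose vertex $n-1$ to be different from $\mathrm{par}(n)$. Then $c_n\ge1+c_{n-1}$. Hence $c_n\ge n-1$, and $\sum_nc_n\ge\binom N2$.

If $G$ is neither a path nor a cycle, it has a vertex of degree at least three, and thus a spanning tree with at least three leaves. Delete three of these first, which is consistent with the rule above. Then $\mathrm{par}(N)<N-2$, so $c_N\ge1+c_{N-1}+c_{N-2}\ge N$, and the inequality is strict.

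It remains to prove $\mu(G)\le\binom N2$ for a cycle, which also covers the path inside it. (For $N=2$ the two bounds coincide.) Let an efficient allocation $\bar x$ receive a shock $s$, producing $x^0$. Replacing the security by its negative if necessary, assume $s>0$.

For each $\theta$, consider the set $\{i:x_i>D_i(\theta)\}$. Initially it is empty, a single vertex, or the whole cycle. A meeting on an edge can change this set only if it contains exactly one endpoint. The set then gains the other endpoint or loses this one. It therefore always remains an arc, and every trade of positive volume has a nonempty proper arc as its upper set.

Evaluating at the level of $\bar x$ gives $L_T(x^0)\le s+\bar x(T)$. At every later time $L_T(x^t)\ge L_T(x^*)=x^*(T)$, because a meeting of all agents leads from $x^t$ to $x^*$. Put $w=x^*-\bar x$. Its entries sum to $s$, and they are nonnegative because demands are increasing. By Lemma 1, the trades with upper set $T$ have total volume at most $s-w(T)=w(T^c)$. Each vertex is avoided by exactly $\binom N2$ nonempty arcs, so summing over $T$ bounds the volume by $\binom N2s$. ∎

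Table 1 lists these values with two further consequences of Lemma 3. If the $\ell$ leaves of a spanning tree are numbered last, the $j$th of them has $c_n\ge2^{j-1}$. For three paths of nearly equal length joined at a center, take $\mathrm{par}(n)=\max(1,n-3)$. Then $c_n=F_{n+1}-1$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers. A single branch point is thus enough for exponential volume.

| Network ($N\ge3$) | Multiplier |
|---|---|
| Path or cycle | $\binom N2$ |
| Three nearly equal paths joined at a center | at least $F_{N+3}-N-2$ |
| Any graph with a spanning tree with $\ell$ leaves | at least $2^\ell-1$ |
| Star or complete graph | $2^{N-1}-1$ |

*Table 1: Volume per unit of shock for some networks.*

This ranking reverses the one given by convergence rates. The bounds of Frongillo and Reid (2014) have coefficients of order $N$ for the star and complete graph, and of order $N^3$ for the path and cycle.

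## 5 Application to Prediction Markets

A cost function prediction market is a star with the market maker, agent $1$, at its center (Frongillo and Reid 2014). At each step, trader $j\in\{2,\dots,N\}$ arrives with probability $p_j>0$ and makes her optimal trade, which is a meeting of $\{1,j\}$. The volume turns out to depend strongly on how unequal these probabilities are.

**Theorem 4.** *Consider a prediction market with one risky security.*

1. *For scaled agents with any tolerances, and any $\varepsilon>0$, there are arrival probabilities for which a unit shock to the market maker generates expected volume at least*
$$\prod_{j=2}^N\Big(1+\frac{b_j}{b_1+\dots+b_j}\Big)-1-\varepsilon .$$
2. *For any risk measures and any initial allocation, the expected volume is at most $2V^*/\min_jp_j$.*

*Proof.* For part 1, apply Lemma 2 once for each trader, with $u=v=1$.

For part 2, let $y=x-x^*$ and $W=\sum_iy_i^+$, so that initially $W=V^*$. After a meeting of $\{1,j\}$ the two agents have a common level, so $y_1$ and $y_j$ have the same sign. Hence $W$ falls by $\min(|y_1|,|y_j|)$ if their signs were opposite, and is otherwise unchanged.

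Since $\sum_iy_i=0$, the traders whose sign is opposite to that of $y_1$ satisfy $\sum_j|y_j|\ge|y_1|$, and so also $\sum_j\min(|y_1|,|y_j|)\ge|y_1|$. The expected fall in $W$ is thus at least $|y_1|\min_jp_j$. It follows that $\sum_t\mathbb E|y_1^t|\le V^*/\min_jp_j$. The volume of step $t$ is $|y_1^{t+1}-y_1^t|\le|y_1^{t+1}|+|y_1^t|$, which completes the proof. ∎

With equally likely arrivals, the expected volume is at most $2(N-1)V^*$. If instead each trader is much larger and much slower than the one before, every factor in part 1 is nearly $2$. An LMSR market maker facing traders with exponential utility then approaches the bound $2^{N-1}-1$.

The same markets show that Theorem 1 with the count (2) is exact for every list of types. Order the agents by tolerance, and let the ratios between different types tend to infinity. The $l$th agent of each type contributes a factor $1+1/l$, so a type with $n$ agents contributes $n+1$. The market maker's factor of $2$ is missing from the product, which leaves $\frac12\prod_r(n_r+1)-1$.

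We now turn to several securities. For scaled agents, (1) acts on each security separately, so the bound $(2^N-2)V^*$ holds for every $d$. For general agents it fails as soon as $d=2$.

**Theorem 5.** *For any securities with $d\ge2$, there is a prediction market with two traders and an initial allocation with the following properties. All three risk measures are $C^2$ with Lipschitz gradients. Under every schedule in which both traders arrive infinitely often, the surplus after $n$ nonzero trades is $O(4^{-n})$, and the volume is infinite.*

The proof is in Appendix B. One security converges geometrically and serves as a clock. The agents are nearly indifferent about the other, and their preferred holdings of it oscillate as the clock runs down. Bolte and Pauwels (2022) give related examples of irregular behavior in smooth convex minimization, including block methods whose iterates fail to converge. Here the minimizer is unique and the iterates do converge.

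**Remarks.** Frongillo and Reid (2014) suggest adding transaction costs to their model. Suppose that a fee $\tau$ is charged per unit traded. A pair of agents who take it into account will stop before their levels meet. Such a step is still a trade in the sense of Definition 2, at any level between their final ones. By Theorem 1, with one security, the total fees on bilateral trades are at most $\tau(2^N-2)V^*$, whether or not the agents take the fee into account. With two securities, agents who ignore it can run up an infinite bill.

## 6 Conclusions

With one risky security, decentralized trade can inflate volume by a factor which depends only on the number of agents, and that factor is exactly $2^N-2$ for $N\ge3$. With two, there is no such factor. We have not determined $\mu(G)$ for every graph, and it is natural to ask whether the best numbering in Lemma 3 always attains it. Our exponential examples also use widely separated meeting probabilities, which Theorem 4 shows to be necessary on a star. Whether uniformly random edges give polynomial expected volume on every graph remains open.

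## A Proof of Theorem 2

Every increasing homeomorphism $D:J\to\mathbb R$ is the demand of a risk measure, namely $f(x)=\int_0^xD^{-1}$. We may therefore relabel the levels so that $J=\mathbb R$, and specify demands directly. For large $K$, let

$$D_i(\theta)=K^i\theta\quad(i<N),\qquad D_N(\theta)=\begin{cases}\theta,&\theta\le0,\\K^N\theta,&\theta\ge0.\end{cases}$$

Agent $N$ is the least tolerant agent at negative levels and the most tolerant at positive ones. Start from $x^0=e_1-e_N$, so that $x^*=0$ and $V^*=1$. Throughout, $o(1)$ refers to $K\to\infty$ with $N$ fixed.

**Refining a meeting.** Let $C$ be a set of $n\ge1$ agents at a common level, whose demands are linear with slopes that are consecutive powers of $K$. Let $g$ be its least tolerant member. By part 1 of Theorem 4, some finite schedule within $C$ generates volume at least $2^{n-1}-1-o(1)$ from a unit shock to $g$. Append a meeting of $C$ to it. By linearity, the same schedule works from any common level and for any shock $\delta$, with its volume multiplied by $|\delta|$.

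A *visit* to an agent $w\notin C$ is a meeting of $\{g,w\}$ followed by this schedule. Its volume is at least $2^{n-1}-o(1)$ times the absolute change in $x_w$, and it leaves $C$ at a common level.

Let $O$ be a set of one or two agents outside $C$. By Corollary 1, visiting them in turn converges to the outcome $x'$ of a meeting of $C\cup O$. We stop after sufficiently many visits and then hold that meeting. The resulting finite schedule ends exactly at $x'$, and has volume at least

$$\big(2^{n-1}-o(1)\big)\sum_{w\in O}|x_w'-x_w|. \tag{3}$$

**The schedule.** Hold the following meetings of $C\cup O$ in order, refining each one. The last two columns are correct up to $o(1)$.

| Stage | $C$ | $O$ | Allocation afterwards | Volume at least |
|---|---|---|---|---|
| 1, for $j=1,\dots,N-2$ | $[j]$ | $\{j+1\}$ | $e_{j+1}-e_N$ | $2^{j-1}$ |
| 2, for $j=1,\dots,N-2$ | $\{N\}\cup[j-1]$ | $\{j\}$ | $e_{N-1}-e_j$ | $2^{j-1}$ |
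| 3 | $[N-3]$ | $\{N-1,N\}$ | $e_N-e_{N-2}$ | $2^{N-3}$ |
| 4 | $[N-3]$ | $\{N-2,N-1\}$ | $e_N-e_{N-1}$ | $2^{N-3}$ |
| 5 | $[N-2]$ | $\{N-1,N\}$ | $0$ | $2^{N-2}$ |

In stages 1 to 4 the group's total is $\pm1+o(1)$, and all but $o(1)$ of it goes to the member who is most tolerant on that side of zero. This gives the fourth column. Each nonempty $C$ is a single agent or lies in the preceding group, so it starts at a common level. Every agent in $O$ changes her holding by $1+o(1)$ in absolute value, so (3) gives the last column. Stage 2 with $j=1$, and stages 3 and 4 when $N=3$, are single bilateral meetings and need no refinement.

One point remains. In stage 2 with $j\ge2$, agent $N$ belongs to $C$, and her demand is linear only at nonpositive levels. Agent $j$ still holds a positive amount $o(1)$ from stage 1. Before refining, we therefore repeat the pair of meetings $\{N,j\}$ and $C$ until $x_j\le0$. This takes finitely many rounds, by Corollary 1, because $C\cup\{j\}$ has negative total. Agent $N$ enters the last round holding $-o(1)$, so agent $j$ ends it with $x_j=-o(1)$. All holdings in $C\cup\{j\}$ are now nonpositive and remain so under meetings within this set. Hence (3) applies, with slopes $1,K,\dots,K^{j-1}$.

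The total volume is at least

$$2(2^{N-2}-1)+2\cdot2^{N-3}+2^{N-2}-o(1)=2^N-2-o(1).\qquad∎$$

## B Proof of Theorem 5

Subtracting a constant from each payoff changes only cash holdings. We may thus assume that $\psi$ has mean zero under the uniform distribution on $\Omega$, so that $\Pi$ contains a ball of some radius $\gamma>0$ about $0$. We first show that it is enough to construct the risk measures near the origin.

**Lemma 4.** *Let $g$ be $C^2$ and strictly convex near $0\in\mathbb R^d$, with $g(0)=0$ and $\nabla g(0)=0$. Then some $C^2$ risk measure with Lipschitz gradient agrees with $g$ near $0$.*

*Proof.* Choose $r>0$ such that the hypotheses and the bound $\|\nabla g\|_2\le\gamma/8$ hold on a neighborhood of the closed ball of radius $r$. Choose $b>0$ with $b\log|\Omega|<\gamma r/8$, and let

$$h(x)=b\log\Big(\frac1{|\Omega|}\sum_\omega e^{-\langle\psi(\omega),x\rangle/b}\Big)-\frac{\gamma r}2 .$$

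This function is smooth and strictly convex, has bounded Hessian, and has gradients in $-\Pi$. At the origin, $h<g-\gamma r/4$. On the sphere of radius $r$, we have $h>3\gamma r/8\ge g+\gamma r/4$.

Let $\sigma$ be smooth and convex with $\sigma(z)=|z|$ for $|z|\ge\gamma r/4$, and put $M(y,z)=\frac12(y+z+\sigma(y-z))$. Define $f=M(g,h)$ on the ball and $f=h$ outside it. Then $f=g$ near the origin and $f=h$ near the sphere, so $f$ is $C^2$ with bounded Hessian.

The function $M$ is convex, and its partial derivatives are nonnegative and sum to one. Hence $f$ is strictly convex, and $\nabla f$, a convex combination of $\nabla g$ and $\nabla h$ on the ball, lies in $-\Pi$. Finally, $f-h$ is bounded. So for $\pi\in\mathrm{int}\,\Pi$ the function $f(x)+\langle\pi,x\rangle$ is coercive, and at its minimizer the price is $\pi$. ∎

*Proof of Theorem 5.* We take $d=2$ and write portfolios as $(u,v)$. For larger $d$, add the squares of the remaining coordinates to each function below, and start those coordinates at zero.

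Let $v_t=(-1/2)^t$. Let $w(u)=e^{-1/u^2}$ with $w(0)=0$, which is smooth and is strictly convex near $0$. Fix a smooth function $\chi$, supported in $(1/2,2)$ and equal to $1$ near $1$. For any sequence $\xi$ with $|\xi_t|\le2/t$, define

$$g_\xi(u,v)=w(u)+v^2+u^2v^4-\sum_{t\ge2}\chi\Big(\frac v{v_t}\Big)\Big[\big(w'(\xi_t)+2\xi_tv_t^4\big)u+4\xi_t^2v_t^3\,(v-v_t)\Big].$$

The summands have disjoint supports, and direct differentiation gives

$$\nabla g_\xi(\xi_t,v_t)=(0,\,2v_t). \tag{4}$$

We have $w'(\xi_t)=O(t^3e^{-t^2/4})=O(v_t^4)$. The sum therefore has the form $A(v)u+C(v)$, where the $j$th derivatives of $A$ and $C$ are $O(|v|^{4-j})$ for $j=0,1,2$. Thus $g_\xi$ is $C^2$, and it vanishes at the origin together with its gradient. Near the origin, the Hessian of $g_\xi-w(u)-v^2/2$ is

$$\begin{pmatrix}2v^4&O(|v|^3)\\O(|v|^3)&1+O(v^2)\end{pmatrix},$$

which is positive semidefinite for small $v$. Since $w(u)+v^2/2$ is strictly convex near the origin, so is $g_\xi$, and Lemma 4 extends it to a risk measure.

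For $t\ge1$, let $s_t=1/t$ if $4$ divides $t$, and $s_t=0$ otherwise. Give both traders the risk measure for $\xi_t=s_t$, and give the market maker the one for $\xi_t=-s_t-s_{t-1}$. Call the traders even and odd. Let $X_t$ be the following allocation:

- the trader with the parity of $t$ holds $(s_t,v_t)$;
- the other trader holds $(s_{t-1},v_{t-1})$;
- the market maker holds $(-s_t-s_{t-1},v_t)$.

These portfolios sum to zero, as $v_{t-1}=-2v_t$. Start at $X_{t_0}$, with $t_0$ so large that all portfolios from then on lie where the extensions agree with the functions $g_\xi$.

By (4), at $X_t$ the market maker has the same prices as the trader with the parity of $t$, so an arrival of that trader changes nothing. The allocation $X_{t+1}$ differs from $X_t$ only for the other trader and the market maker. It has the same total, and by (4) it gives these two equal prices. It is therefore the outcome of their meeting.

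If both traders arrive infinitely often, the market thus passes through $X_{t_0},X_{t_0+1},\dots$ in order. The efficient allocation is $0$, and the surplus at $X_t$ is $O(v_t^2)=O(4^{-t})$. The step from $X_t$ to $X_{t+1}$ has volume at least $|s_{t+1}-s_{t-1}|$, which equals $1/(t+1)$ whenever $4$ divides $t+1$. These terms have infinite sum. ∎
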